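# On the number of auxiliary variables in the fixpoint of a set of uninterpreted boolean equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many auxiliary boolean variables are needed in a polynomial-size expression for the least fixpoint of $n$ monotonic boolean equations, when the right-hand sides are uninterpreted functions of all $n$ unknowns. Without connectives, the answer is $\Theta(n^2)$. More generally, with $k\le n^2$ let-bound variables and no connectives, the least size is $n^{\Theta(n^2/(k+n))}$. With arbitrary connectives, the answer is $(1+o(1))\,n\log_2 n$, whether the variables are let-bound or existentially quantified.

## 0 Introduction

A tool that hands a least fixpoint to a SAT solver must first write that fixpoint down. Kuncak and Leino [12] describe two ways of doing so for a system of monotonic boolean equations

$$x_i=f_i(x_1,\dots,x_n)\qquad(1\le i\le n).$$

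Both work for uninterpreted $f_i$: one expression is correct for every choice of the functions. The *Expanded Closed Form* iterates the system $n$ times and names each intermediate result. For two functions $f$ and $g$, it is

$$\mathbf{let}\ a=f(0,0),\ b=g(0,0)\ \mathbf{in}\ \mathbf{let}\ c=f(a,b),\ d=g(a,b)\ \mathbf{in}\ (c,d).$$

The *Pruned Closed Form* unfolds the equations, writing 0 wherever a function would be applied inside itself:

$$\big(\,f(0,g(0,0)),\ \ g(f(0,0),0)\,\big).$$

In general, the first form has $n^2$ function applications and $n^2$ auxiliary variables, or *names*. The second has no names, but at least $n!$ applications. In this paper, we ask what lies between the two. How many names does a small expression for the fixpoint need?

We start with an informal account of the answer. Throughout, each $f_i$ is uninterpreted and may depend on all the unknowns, each name stands for one boolean, and logarithms are to base 2.

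Suppose first that only applications, constants, and **let** are available, as in the two forms above. Without names, the Pruned Closed Form turns out to have exactly the least number of applications. With $k\le n^2$ names, the least number is $n^{\Theta(n^2/(k+n))}$. The two forms are thus the ends of a trade-off, and polynomial size requires a constant fraction of the names of the Expanded Closed Form.

Boolean connectives change the answer, because they let a few names hold an index in binary. With a SAT solver at hand, one can go further and leave the names undefined, for the solver to guess. Our main result is that, asymptotically, guessing saves no names:

| Available constructs | Names necessary and sufficient for polynomial size |
|---|---|
| applications, constants, **let** | $\Theta(n^2)$ |
| the above, and connectives | $(1+o(1))\,n\log n$ |
| the above, and existential quantification | $(1+o(1))\,n\log n$ |

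The usual SAT encoding of a least fixpoint guesses a $\lceil\log n\rceil$-bit rank for each unknown. Among polynomial-size encodings for uninterpreted functions, its number of names is therefore optimal, including the leading constant. We also show that, in the same setting, $O(n)$ names force size $2^{n^{\Omega(1)}}$.

It is not enough to observe that the unknowns can become true in $n!$ orders, since nested applications may discover the order without using any names. For example, if each $f_i$ is the conjunction of the unknowns that precede $x_i$ in a hidden order, then a single application compares any two unknowns. We construct systems that hide the order much better: a batch of applications, even a superpolynomially large one, reveals only $O(n)$ bits.

Section 1 gives the upper bounds, Section 2 states the results precisely, and Section 3 proves the lower bounds.

## 1 Using names to shorten the expression

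We identify a tuple of $n$ booleans with a subset of $N=\{1,\dots,n\}$. We write $f(X)$ for $\{i: f_i(X)=1\}$ and $\mu f$ for the least fixpoint. Recall that $\mu f=f^n(\emptyset)$, and that $f(X)\subseteq X$ implies $\mu f\subseteq X$.

The first construction names only some of the iterates. Given $k$, let $r=\lfloor k/n\rfloor+1$ and $t=\lceil n/r\rceil$. Compute $f^{rt}(\emptyset)$ in $r$ stages, each of which writes out the components of $f^t$ in full, and name the results of every stage but the last. For $n\ge2$, this takes

$$\text{at most } k \text{ names and at most } 2rn^{t}\text{ applications.}\tag{0}$$

The second construction uses connectives to record only what changes. Let $X_0=\emptyset$. For $1\le j\le n$, let $i_j$ be the least element of $f(X_{j-1})\setminus X_{j-1}$, or 0 if there is none, and let $X_j=\{i_1,\dots,i_j\}\setminus\{0\}$. By monotonicity, $X_j\subseteq\mu f$. Either some $i_j$ is 0 or $X_n=N$, and in both cases $X_n=\mu f$.

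We name the binary digits of the $i_j$. Membership in $X_j$ is then a short formula in the names. Each digit of $i_j$ is a cascade of $n$ conditions, with one application in each. This takes

$$n\lceil\log(n+1)\rceil\text{ names and }n^2\lceil\log(n+1)\rceil\text{ applications,}\tag{1}$$

together with polynomially many occurrences of $\wedge$, $\vee$, and $\neg$.

The third construction is the well-known level ranking [9, 16]. A set $X$ equals $\mu f$ exactly when there are ranks $r_1,\dots,r_n\in\{0,\dots,n-1\}$ such that

$$f(X)\subseteq X\ \ \wedge\ \ \bigwedge_i\Big(i\in X\Rightarrow f_i(\{j\in X: r_j<r_i\})\Big).$$

Indeed, the second conjunct gives $X\subseteq\mu f$ by induction on the rank, and for $X=\mu f$ the iteration supplies suitable ranks. This takes $n\lceil\log n\rceil$ existentially quantified names and $2n$ applications.

## 2 The theorems

Let $n\ge2$. A *system* is a tuple of monotonic functions $f_1,\dots,f_n\colon\{0,1\}^n\to\{0,1\}$.

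An *expression* is a finite tree built from the constants 0 and 1, boolean variables, *applications* $f_i(e_1,\dots,e_n)$, and *connectives*. A connective may be any fixed boolean function, of any arity. An expression without connectives is *pure*. The *size* of an expression is the number of occurrences of applications in it. Connectives are thus free, which only strengthens the lower bounds.

A *closed form with $k$ names* has the shape

$$\mathbf{let}\ y_1=e_1\ \mathbf{in}\ \cdots\ \mathbf{let}\ y_k=e_k\ \mathbf{in}\ (o_1,\dots,o_n)$$

and evaluates to $\mu f$ for every system $f$. The variables of $e_j$ are among $y_1,\dots,y_{j-1}$, and those of $o_i$ are among $y_1,\dots,y_k$. The size of the closed form is the total size of these $k+n$ expressions, and it is pure if they all are. Any expression may occur in any argument position.

A *route* is a nonempty sequence of distinct indices from $N$. The Pruned Closed Form, as defined in [12, Section 2], has exactly one application for each route $(v_0,\dots,v_p)$: an application of $f_{v_p}$, enclosed by applications of $f_{v_0},\dots,f_{v_{p-1}}$ from the outside in. (For $n=3$ this gives 15 applications. The example displayed in the introduction of [12] omits two of them.)

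**Theorem 0.**

(a) *No pure closed form without names is smaller than the Pruned Closed Form.*

(b) *For $0\le k\le n^2$, the least size of a pure closed form with at most $k$ names is $n^{\Theta(n^2/(k+n))}$, with absolute implied constants.*

An *encoding with $k$ names* is an expression $\Phi$ in variables $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_k)$ such that, for every system $f$ and every $X$,

$$(\exists Y\bullet\Phi(X,Y))\ \equiv\ (X=\mu f).$$

Every closed form yields an encoding with the same names and the same size, namely $\bigwedge_j(y_j\equiv e_j)\wedge\bigwedge_i(x_i\equiv o_i)$.

**Theorem 1.** *Every encoding with $k$ names and size $S$ satisfies*

$$\text{(a)}\quad k\ \ge\ n\log n-24\,n\sqrt{\log S},\qquad\qquad\text{(b)}\quad k\ \ge\ \frac n8\left(\frac{\log n}{\log(8\log S)}-6\right).$$

Part (a) gives $k\ge(1-o(1))\,n\log n$ whenever $S=n^{o(\log n)}$. Part (b) is for larger sizes. It shows that $k\le cn$ implies $\log S\ge\frac18 n^{1/(8c+6)}$. Together with (1) and the Expanded Closed Form, the theorems give the table in the introduction:

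**Corollary 2.** *Fix $c\ge3$ and allow size at most $n^c$. The least number of names is $\Theta(n^2)$ for pure closed forms. It is $(1+o(1))\,n\log n$ both for closed forms and for encodings.*

## 3 Proof

We begin with two lemmas about a fixed pure closed form.

Let $P=(v_0,\dots,v_p)$ be a route. A *$P$-walk* starts at the root of one of the $k+n$ expressions and moves as follows:

- From an application of $f_{v_j}$ with $j<p$, it moves to argument number $v_{j+1}$.
- From a name, it moves to the root of that name's definition.
- At any other node, it stops.

Every such walk is finite. If $P'$ extends $P$, then the $P'$-walk from a root continues the $P$-walk from that root. By *the walk of $P$*, we mean the $P$-walk from the root of $o_{v_0}$.

**Lemma 3.** *The walk of $(v_0,\dots,v_p)$ stops at an application of $f_{v_p}$. The functions that it meets are $f_{v_0},\dots,f_{v_p}$, and it first meets them in that order.*

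*Proof.* For $z\in\{0,1\}$, consider the system in which $f_{v_j}$ returns argument $v_{j+1}$ for $j<p$, the function $f_{v_p}$ is constantly $z$, and all other functions are constantly 0. Component $v_0$ of its least fixpoint is $z$. Each move of the walk preserves the value of the current node, so the last node has value $z$, for both choices of $z$. That node is therefore neither a constant nor an application of a function outside the route. This proves the first claim. The second follows by applying the first to each prefix of the route. ∎

**Lemma 4.** *Let $n\ge8$, let the pure closed form have $k$ names and size $S$, and let $t$ be a positive integer with $(n/4)^t>S$. Then*

$$\left\lceil\frac{k}{\lfloor n/4\rfloor}\right\rceil\ \ge\ \left\lfloor\frac{n/2-1}{t}\right\rfloor .$$

*Proof.* We use only routes that begin with index 1. Divide $e_1,\dots,e_k$ into $\lceil k/\lfloor n/4\rfloor\rceil$ groups of at most $n/4$ consecutive expressions, and let $o_1$ form one more, final, group. A walk can leave a group only for an earlier one. It suffices to prove the following claim, which can then be applied repeatedly, starting from the route $(1)$:

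> If $P=(v_0,\dots,v_p)$ has at most $n/2-t$ elements and its walk stops in group $G$, then $P$ can be extended by $t$ indices to a route whose walk stops in an earlier group.

Say that a route $P'$ *forbids* an index $u\notin P'$ if the $P'$-walk from the root of some expression in $G$ stops at an application of $f_u$. A route forbids at most $n/4$ indices.

Extend $P$ by one index at a time, $t$ times, always choosing an unused index that the current route does not forbid. Each step offers at least $n/4$ choices, so we obtain more than $S$ routes. We show that the walks of at most $S$ of them stop in $G$.

Let $(v_0,\dots,v_{p+t})$ be one of these routes, and write $P_j$ for $(v_0,\dots,v_j)$. Suppose its walk stops at an application $A$ in an expression $e$ of $G$. Then the $P_{p+t}$-walk from the root of $e$ is the path in $e$ from the root to $A$. By Lemma 3, $A$ applies $f_{v_{p+t}}$.

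For $p\le j\le p+t$, the $P_j$-walk from the root of $e$ stops at the first application on this path whose index $u$ is not among $v_0,\dots,v_{j-1}$. We claim that $u=v_j$. This is clear for $j=p+t$. If it fails for a smaller $j$, then $P_j$ forbids $u$, so $v_{j+1}\ne u$. The $P_{j+1}$-walk then stops at the same node, and $P_{j+1}$ forbids $u$ as well. Continuing in this way, the $P_{p+t}$-walk stops at an application of $f_u$ with $u\notin P_{p+t}$, a contradiction.

Thus $P$ and the path to $A$ determine $v_{p+1},\dots,v_{p+t}$ in turn. Different extensions that stop in $G$ therefore stop at different applications, of which there are at most $S$. ∎

*Proof of Theorem 0.* (a) Without names, the last node of a walk determines the whole walk, and by Lemma 3 the walk determines the route. So there are at least as many applications as routes.

(b) Write $\lambda=n^2/(k+n)$, so that $\lambda\ge1/2$. In (0), we have $(k+n)/(2n)\le r\le n+1$, and hence $t\le2\lambda+1$. This gives size $n^{O(\lambda)}$.

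For the lower bound, Lemma 3 shows that every $f_i$ occurs, so $S\ge n$. This settles $n<8$. For $n\ge8$, take the least $t$ with $(n/4)^t>S$. Lemma 4 gives

$$\frac{n/2-1}{t}\ <\ \frac{k}{\lfloor n/4\rfloor}+2,$$

so $t=\Omega(\lambda)$. Hence $S\ge\max\{n,(n/4)^{t-1}\}\ge(n/4)^{t/2}=n^{\Omega(\lambda)}$. ∎

We now turn to encodings. Our first step replaces an expression by a procedure that is easier to analyze. An *$(R,q)$-test* is a deterministic procedure that runs for $R$ rounds. In each round, it chooses a list of at most $q$ sets, called *queries*, on the basis of the earlier rounds. It then receives the *answer* $f(X)$ to each query $X$.

**Lemma 5.** *Let $d\ge2$ be an integer. An expression without variables and of size $S\ge1$ can be evaluated by an $(R,q)$-test with*

$$R=\lfloor\log S/\log d\rfloor+1,\qquad q=2^{d-1}S.$$

*Proof.* Let the *weight* of an application be the size of the subexpression rooted at it. We arrange that, after round $r$, the values of all applications of weight less than $d^r$ are known. This is vacuous for $r=0$, and $S<d^R$.

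At the start of round $r$, consider an application with weight in $[d^{r-1},d^r)$. Fewer than $d$ of its arguments have size $d^{r-1}$ or more, and the values of the other arguments are known. So its argument tuple is one of at most $2^{d-1}$ known candidates. Query all candidates of all such applications. From the answers, these applications can be evaluated from the leaves upward. ∎

Next, we define the hard systems. Fix a positive integer $m$ and a tree $T$ in which every inner node has two children. Number its leaves $0,\dots,\ell-1$ from left to right, and identify each node with the interval $[a,b)$ of the leaves below it. The *cut* of an inner node with children $[a,c)$ and $[c,b)$ is $c$. The cut of a leaf $[a,a+1)$ is $a+1$.

Let $M=\ell m$ and $V=\{1,\dots,M\}$. A *ranking* is a map $\rho\colon V\to\{0,\dots,\ell-1\}$ that takes each value $m$ times. It determines a chain

$$\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_\ell=V,\qquad C_a=\{i:\rho(i)<a\}.$$

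A set $X$ *fits* the node $[a,b)$ if $C_a\subseteq X\subsetneq C_b$. Every $X\subsetneq V$ fits the root. A set that fits a node also fits its parent, and no set fits two siblings. So the nodes that $X$ fits form a path from the root. We define

$$F_\rho(X)=C_c,\quad\text{where $c$ is the cut of the last node that $X$ fits,}$$

and $F_\rho(V)=V$. Since $C_a$ fits the leaf $[a,a+1)$, we have $F_\rho(C_a)=C_{a+1}$ for $a<\ell$.

**Lemma 6.** *The function $F_\rho$ is monotonic, with least fixpoint $V$. For any $a<\ell$, changing its value at the single argument $C_a$ to $C_a$ gives a monotonic function with least fixpoint $C_a$.*

*Proof.* Let $X\subseteq X'\subsetneq V$, and suppose that their paths end at different nodes $u$ and $u'$. Let $c$ be the cut of the last node common to both paths, which is an inner node.

If $X$ fitted the right child of that node, then $C_c\subseteq X\subseteq X'$, and $X'$ would fit it too. So $u$ is the common node or lies in its left subtree, and the cut of $u$ is at most $c$. If $X'$ fitted the left child, then $X\subseteq X'\subsetneq C_c$, and $X$ would fit it too. So the cut of $u'$ is at least $c$. This proves monotonicity.

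For the changed function, it suffices to check that $X\subsetneq C_a$ implies $F_\rho(X)\subseteq C_a$. Let $u=[a',b')$ be the last node that $X$ fits. Then $a'<a$.

*Case $u$ is a leaf:* Its cut is $a'+1\le a$.

*Case $u$ is an inner node:* If its cut exceeded $a$, then $X$ would fit its left child. So the cut is at most $a$.

Both least fixpoints are now obtained by iterating from $\emptyset$. ∎

We say that a test *finds* $\rho$ if, when run on $F_\rho$, it queries every one of $C_0,\dots,C_{\ell-1}$.

**Lemma 7.** *Suppose that an encoding for $n\ge M$ equations has $k$ names and size $S$, and let $d,R,q$ be as in Lemma 5. Then some $(R,q)$-test finds at least a fraction $2^{-k}$ of all rankings.*

*Proof.* We regard a system on $V$ as a system on $N$ by letting its functions ignore the additional arguments and making the additional functions constantly 1. For each of the $2^k$ values of $Y$, Lemma 5 gives a test that evaluates $\Phi(N,Y)$.

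Let $\rho$ be a ranking. By Lemma 6, some $Y$ makes $\Phi(N,Y)$ true for $F_\rho$. Suppose that the test for this $Y$ never queries a certain $C_a$ with $a<\ell$. Then it runs identically on the changed function of Lemma 6. So $\Phi(N,Y)$ is true for a system whose least fixpoint is not $N$, a contradiction. Hence each ranking is found by one of the $2^k$ tests. ∎

For Theorem 1(a), we take $T$ to be balanced. The following lemma is the heart of the argument.

**Lemma 8.** *Let $T$ be a complete binary tree, with $\ell$ a power of 2, and let $q<2^m$. For any fixed list of at most $q$ queries, the list of answers takes at most $2^{8M}$ values as $\rho$ ranges over all rankings.*

*Proof.* We may discard the query $V$ and assume that some query remains. Given $\rho$, let $U$ be the set of nodes fitted by some query. Let $u_1,\dots,u_p$, from left to right, be the nodes of $U$ that have no child in $U$, and let $X_j$ be a query that fits $u_j$.

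The leaves are partitioned into *parts*: the nodes $u_j$, and the *gaps* before, between, and after them. We subdivide the parts into *cells*:

- A gap is divided into the maximal nodes contained in it.
- An inner node $u_j$ is divided into its two children.
- A leaf $u_j$ is a cell by itself.

Each part has at most two cells of any one length. For a gap, this is because the parent of each cell contains one of the at most two leaves adjacent to the gap, and such a parent has at most one child inside the gap.

Every node of $U$ contains some $u_j$. So it is a union of cells, and if it is an inner node, then so are both its children. Suppose we know the cells and, for each $i$, the cell that contains $\rho(i)$. Then we know $C_c$ for the cut $c$ of every node of $U$. This lets us follow each query down from the root and compute its answer. It therefore suffices to count the possibilities for these data, which we do in three steps.

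0. *The $u_j$ and the $X_j$.* For each of the fewer than $2\ell$ nodes, specify either a query or nothing. There are at most $(q+1)^{2\ell}\le2^{2M}$ possibilities. This fixes the parts and the cells.

1. *The part that contains each $\rho(i)$.* By the definition of fitting, $X_1\subseteq\dots\subseteq X_p$. If $i\in X_{j+1}\setminus X_j$, then $\rho(i)$ lies in $u_j$, in $u_{j+1}$, or in the gap between them. If $i\in X_1$ or $i\notin X_p$, there are at most two candidates. This gives at most $3^M\le2^{2M}$ possibilities.

2. *The cell within the part.* In each part, choose the indices of one cell at a time, longest cell first. When we reach a cell that is to receive $s$ indices, at most $2(s+s/2+s/4+\cdots)=4s$ indices of the part remain, so there are at most $2^{4s}$ choices. Over all cells, this gives at most $2^{4M}$ possibilities.

The product of the three bounds is $2^{8M}$. ∎

*Proof of Theorem 1(a).* Every $f_i$ occurs in an encoding, as one sees by considering constant functions. So $S\ge n\ge2$.

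Let $\sigma=\sqrt{\log S}\ge1$ and $d=2^{\lceil\sigma\rceil}$, and take $R$ and $q$ from Lemma 5. Then $R\le2\sigma$ and $\log S\le3d$. If $n<4d$, then $\log n<4\sigma$ and there is nothing to prove.

Otherwise, let $\ell$ be the largest power of 2 with $4d\ell\le n$, and let $m=\lfloor n/\ell\rfloor$. Then $m\ge4d\ge d+\log S$, so $q<2^m$. We also have

$$n-\ell<M\le n,\qquad \ell\log\ell\le\frac{n\log S}{4d}\le n,\qquad\log\ell\ge\log n-\sigma-4.\tag{2}$$

The queries of a round are determined by the earlier answers. By Lemma 8, a test therefore has at most $2^{8MR}$ different runs on the systems $F_\rho$. A run that finds $\rho$ determines $\rho$, because $C_0=\emptyset$ and $C_{a+1}$ is the answer to $C_a$. So a test finds at most $2^{8MR}$ rankings. The total number of rankings is

$$M!/(m!)^\ell\ \ge\ (M/e)^M/m^M\ \ge\ (\ell/4)^M .$$

We calculate:

$$\begin{array}{cl}
& k\\
\ge & \quad\{\text{ Lemma 7 and the two counts above }\}\\
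& M\log\ell-M(2+8R)\\
\ge & \quad\{\text{ first two facts of (2), and }R\le2\sigma\ \}\\
& n\log\ell-n(3+16\sigma)\\
\ge & \quad\{\text{ third fact of (2) }\}\\
& n\log n-n(7+17\sigma)\\
\ge & \quad\{\ \sigma\ge1\ \}\\
& n\log n-24\,n\sigma
\end{array}$$

∎

The balanced tree gives no bound once $R$ reaches $\log n$. For Theorem 1(b), we use a deeper tree, whose shape depends on $R$.

Let $\ell=(4R)^h$ with $h\ge1$. The interval $[0,\ell)$ is a *block*. Each block is divided into $4R$ equal intervals $I_1,\dots,I_{4R}$, which are again blocks unless they are leaves. There are thus $h$ levels of blocks. Within a block, the *zigzag tree* splits off these intervals alternately on the left and on the right: first $I_1$, then $I_{4R}$, then $I_2$, and so on.

For $1\le j\le2R$, call the node

$$Z_j=I_j\cup\dots\cup I_{4R+1-j}$$

a *step*. Its two *pieces* are $I_j$ and $I_{4R+1-j}$, and for $j<2R$ its *successor* is $Z_{j+1}$. The children of $Z_j$ are $I_j$ and $Z_j\setminus I_j$. For $j<2R$, the children of $Z_j\setminus I_j$ are $Z_{j+1}$ and $I_{4R+1-j}$.

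**Lemma 9.** *Let $T$ be the zigzag tree, and let $Rq\le2^m$. Then an $(R,q)$-test finds at most a fraction $2^{M-hM/4}$ of all rankings.*

*Proof.* For a step $Z$, let $s(Z)$ be the number of indices ranked in one of its pieces. List the indices ranked in $Z$ in numerical order. Let $\alpha(Z)$ record the positions, in this list, of the $2s(Z)$ indices ranked in the two pieces. Let $\beta(Z)$ record the positions, among those $2s(Z)$ indices, of the ones ranked in the left piece.

Working down from the root, every combination of values of $\alpha$ and $\beta$ defines exactly one ranking. The number of values of $\beta(Z)$ is $\binom{2s(Z)}{s(Z)}\ge2^{s(Z)}$.

If the test finds $\rho$, then every node is fitted by some query. For each step $Z$, let $\tau(Z)$ give the round and list position of the first query that fits $Z$, and let $r(Z)$ be that round. There are at most $(Rq)^\ell\le2^M$ possible maps $\tau$.

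The round $r(Z)$ never decreases along a downward path. Call a step *skipped* if it has a successor with the same round. Of the $2R-1$ steps of a block that have successors, at most $R-1$ are not skipped, so at least $R$ are. A piece holds a fraction $1/(4R)$ of the indices of its block. Summing over the $h$ levels gives

$$\sum_{Z\text{ skipped}}s(Z)\ \ge\ hM/4.\tag{3}$$

We claim that a found ranking is determined by $\tau$, by $\alpha$, and by the values of $\beta$ at the steps that are not skipped. By (3), each $\tau$ then accounts for at most a fraction $2^{-hM/4}$ of all rankings, and the lemma follows.

To prove the claim, take two found rankings with the same such data. Say that they *agree at $Z$* if they have the same set $C_c$ for each endpoint $c$ of each piece of $Z$. We show by induction on $r$ that they agree at all steps with $r(Z)\le r$ and produce the same answers through round $r$. This is trivial for $r=0$.

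For $r>0$, the induction hypothesis shows that the two runs make the same queries in round $r$. Consider the steps $Z$ with $r(Z)=r$, from the root downward. Either $Z$ is the root, or its endpoints are endpoints of pieces of the nearest step above it, where agreement is already known. So the rankings have the same sets $C_c$ at the endpoints of $Z$. Since they share $\alpha(Z)$, they also put the same set $D$ of indices into the two pieces.

*Case $Z$ is not skipped:* The rankings share $\beta(Z)$, so they divide $D$ in the same way.

*Case $Z$ is skipped:* Let $Z'$ be its successor. The query at $\tau(Z')$ belongs to round $r$, so it is the same set $X$ in both runs. It fits $Z'$ under both rankings, so both put exactly $D\cap X$ into the left piece.

In both cases, the rankings agree at $Z$.

Now follow a query of round $r$ down the tree. The cut of any node is an endpoint of a piece of the nearest step $Z$ at or above that node. If the query fits the node, then it fits $Z$, so $r(Z)\le r$ and the rankings agree at $Z$. The query therefore takes the same path and receives the same answer under both rankings.

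This completes the induction. At $r=R$, the rankings agree at every step, so they are equal. ∎

*Proof of Theorem 1(b).* Take $d=2$ in Lemma 5, so that $R=\lfloor\log S\rfloor+1\le2\log S$ and $q=2S$. Let $h=\lfloor\log n/\log(4R)\rfloor-1$. If $h<4$, the claimed bound is negative and there is nothing to prove.

Otherwise, let $\ell=(4R)^h$ and $m=\lfloor n/\ell\rfloor$. Then $m\ge4R$ and $n/2\le M\le n$. Moreover, $Rq\le2R\cdot2^R\le2^m$. We calculate:

$$\begin{array}{cl}
& k\\
\ge & \quad\{\text{ Lemmas 7 and 9 }\}\\
& M(h-4)/4\\
\ge & \quad\{\ M\ge n/2\text{ and }h\ge4\ \}\\
& n(h-4)/8\\
\ge & \quad\{\text{ definition of }h\text{, and }4R\le8\log S\ \}\\
& \dfrac n8\left(\dfrac{\log n}{\log(8\log S)}-6\right)
\end{array}$$

∎

## 4 Related Work and Acknowledgments

The two closed forms, and the comparison of their sizes for uninterpreted functions, come from Kuncak and Leino [12]. They prove the Pruned Closed Form correct, but give no lower bounds for other forms.

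Quadratic lower bounds are known for fixed schedules that update one unknown at a time. Such schedules must contain all routes as subsequences; see Kleitman and Kwiatkowski [11], Markowsky and Tarjan [15] for sparse dependencies, and Aracena et al. [0] for monotonic boolean networks. Testing a computation on path-like systems, as in Lemma 3, follows that line of work. A schedule corresponds to a closed form with one application per name. Theorem 0 allows an arbitrary pure expression per name and determines how much this helps.

Level rankings come from the translation of logic programs, in particular from Ben-Eliyahu and Dechter [2], Janhunen [9], and Niemelä [16]. The loop formulas of Lin and Zhao [14] avoid auxiliary variables at an exponential cost. Lifschitz and Razborov [13] show that a superpolynomial cost is unavoidable without auxiliary variables, assuming $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. That result is the closest predecessor of Theorem 1. Our theorem needs no complexity assumption and locates the number of variables at which polynomial size becomes possible. On the other hand, it says nothing about translations that inspect the definitions of the $f_i$. Trade-offs between auxiliary variables and size have also been studied for CNF encodings of parity [5].

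Several proof ideas are borrowed. Lemma 5 is a variant of the formula balancing of Spira [17] and Brent [4]. Monotonic functions built around a hidden chain appear in the query lower bounds for Tarski fixpoints by Etessami et al. [6] and by Brânzei, Phillips, and Recker [3]. Hidden ordered partitions are used to bound rounds of parallel queries by Karp, Upfal, and Wigderson [10] and by Balkanski and Singer [1]. Lemma 9 is a reconstruction argument in the style of Gennaro and Trevisan [7]. In the different setting of distributed verification, Göös and Suomela [8] show that certifying properties such as spanning trees takes $\Theta(\log n)$ bits per node.

With connectives, the trade-off at larger sizes remains open. In particular, we do not know whether $o(n\log n)$ names suffice for an encoding of quasi-polynomial size. Theorem 1(b) shows that $\Omega(n\log n/\log\log n)$ are necessary.
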